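# Redrawing Deterministic Tasks: Bisimilarity to a Decomposable Finite Automaton Is Decidable Exactly on Berge-Acyclic Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two automata can describe the same task while only one of them is decomposable in the sense of Karimadini and Lin, that is, bisimilar to the parallel composition of its state-merging natural projections. This paper asks when a deterministic task can be repaired by redrawing it as a bisimilar finite automaton, possibly nondeterministic, that is decomposable. The question is first shown to be undecidable for two agents and four events. All distributions of events among finitely many agents are then classified. For a fixed distribution, the question is decidable if and only if the maximal local event sets form a Berge-acyclic hypergraph. In that case exponentially many states suffice for a repair. In every other case no computable number of states suffices, and some tasks have only infinite repairs. The negative results also hold when the new automaton must be deterministic.

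## I. Introduction

In the top-down design of a multi-agent system, one specifies a task for the team and derives from it a task for each member. Karimadini and Lin [1] describe the team's task by a deterministic automaton $A_S$. Each agent receives the automaton obtained by contracting the transitions that it does not see. The task is decomposable if the parallel composition of these local automata is bisimilar to $A_S$.

Contraction acts on the transition graph, and its result depends on which paths happen to meet. A designer whose automaton fails the test therefore does not know whether the fault lies with the task or with the way it was drawn. This paper asks whether one can tell. If some decomposable automaton $B$ is bisimilar to $A_S$, then the projections of $B$ implement $A_S$ exactly, with no new events or communication. One might hope that it is enough to try a canonical $B$, such as the minimal automaton. It turns out that no computable choice works, even for two agents.

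Earlier work takes three approaches. The first fixes both the automaton and the projections. Morin [4] treated this case up to isomorphism, and Karimadini and Lin [1], [2] treated it up to bisimilarity. The second allows arbitrary local automata. For deterministic tasks, Castellani, Mukund and Thiagarajan [5] showed that this comes down to the decidable property of language separability [6]. The third repairs a task by changing the communication, either by redistributing events [3] or by adding internal synchronizations [7]. To our knowledge, keeping the behavior, the event sets and the projections while varying the graph has not been studied.

Undecidability is known for other decentralized problems, including joint observation [8], decision making with exclusive-or fusion [9], and realizability of protocols closed under reordering [10]. The undecidability found here persists for tasks already known to have a distributed implementation. The idea of classifying architectures by decidability comes from reactive synthesis [11].

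We prove that repair by redrawing is undecidable for two agents with two common events and one private event each. We then show that it is decidable exactly on Berge-acyclic architectures. The undecidability holds whether or not $B$ must be deterministic. The decision procedure allows $B$ to be nondeterministic, as the local automata of [1] already are.

Section II states the problem. Section III treats two agents, and Section IV treats all architectures. Section V gives an example and Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem formulation

Automata have one initial state, no marked states, and only accessible states. They may be nondeterministic or infinite unless stated otherwise. The *future* of a state is the set of strings that can be read from it, and $L(B)$ is the future of the initial state of $B$. Strong bisimilarity is written $\cong$.

An *architecture* is a list of finite event sets $E_1,\dots,E_n$ with union $E$. A *task* is a finite deterministic automaton $A_S=(Q,q_0,E,\delta)$. We write $L=L(A_S)$.

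**Definition 1** (Natural projection [1], [4]). For $F\subseteq E$, the map $p_F$ erases from a string all events outside $F$. The *$F$-classes* of an automaton $B$ are the classes of the least equivalence relation that joins the two ends of every transition labelled outside $F$. The class of $q$ is written $[q]_F$. The automaton $P_F(B)$ has these classes as states and starts in the class of the initial state. It has a transition $[q]_F\xrightarrow{e}[q']_F$ whenever $q\xrightarrow{e}q'$ in $B$ and $e\in F$. The subscript $E_i$ is shortened to $i$.

**Definition 2** (Decomposability [1]). An automaton $B$ is *decomposable* if $B\cong P_1(B)\parallel\cdots\parallel P_n(B)$. In this composition an event is performed jointly by all components whose event sets contain it, and the others stay where they are.

**Definition 3** (Redrawing). A *redrawing* of $A_S$ is an automaton bisimilar to $A_S$. The task is *repairable* if it has a finite decomposable redrawing.

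In any redrawing, a state reached by $w$ has future $\{v: wv\in L\}$.

**Example 1.** Let $E_1=\{a,b,c_1\}$ and $E_2=\{a,b,c_2\}$, and let $L$ consist of the prefixes of $c_1a$ and $ab$. In any redrawing, a state reached by $c_1a$ has no outgoing transition and no incoming $c_1$-transition. It is therefore a class by itself for agent 2. That agent may enter this class on $a$ and then block the legal event $b$. So the task is not repairable.

Now add the string $ac_1$. The tree of the new language fails for the same reason. If the leaves $c_1a$ and $ac_1$ are glued together, however, the resulting automaton $B$ has $P_1(B)=B$, and $P_2(B)$ is the path $ab$. Hence $B$ is decomposable.

**Problem 1.** For which architectures is it decidable whether a given task is repairable, and how many states can a repair require?

We use the following direct test in place of the conditions DC1–DC4 of [1]. Let $X_F(w)$ be the set of classes that $P_F(B)$ can reach on $p_F(w)$. We call these classes *possible* for $F$ after $w$.

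**Lemma 1.** A redrawing $B$ is decomposable if and only if the following hold for all $w\in L$ and $e\in E$.

- **C1:** If $we\in L$ and $e\in E_i$, then every class in $X_i(w)$ enables $e$.
- **C2:** If $we\notin L$, then for some $i$ with $e\in E_i$, no class in $X_i(w)$ enables $e$.

The agent in C2 can be replaced by any agent whose event set contains $E_i$.

*Proof:* Appendix A. ∎

## III. Task redrawing for two agents

The main case of this section is the architecture of Example 1. To reuse the construction in Section IV, we allow somewhat more. Let $E$ consist of $b,c_1,c_2$ and the letters of a possibly empty string $\alpha$, all distinct. For $j\in\{1,2\}$ put $\bar\jmath=3-j$. Assume:

- **H1:** Any two consecutive letters of $c_1\alpha c_2$ belong to a common $E_i$.
- **H2:** For $j=1,2$, the set $E_j$ contains $b$ and $c_j$ but not $c_{\bar\jmath}$.
- **H3:** Every $E_i$ containing $b$ is a subset of $E_1$ or of $E_2$.

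Example 1 is the case $n=2$, $\alpha=a$.

A *domino system* $\mathcal T=(T,H,V)$ is a finite set $T$ of tiles with two binary relations. A *tiling* is a map $\theta:\mathbb Z^2\to T$ such that, for all $z$,
$$(\theta(z),\theta(z+(1,0)))\in H,\qquad(\theta(z),\theta(z+(0,1)))\in V.$$
It is *periodic* if it factors through $\mathbb Z_N^2$ for some $N$. We use two published results. It is undecidable whether a domino system has a periodic tiling [12]. Some domino system has a tiling but no periodic tiling [13].

**Definition 4** (Types). Let $*$ be a new symbol, called blank. The set of *types* is $G=(T\cup\{*\})\times\mathbb Z_4$. The second component $\kappa$ of a type is its *kind*. Its *owner* $o(\kappa)$ is agent 1 if $\kappa$ is odd and agent 2 otherwise. For $k\ge0$, put $\kappa_k=\kappa$ if $k$ is even and $\kappa_k=\kappa+1$ if $k$ is odd.

A pair $((t,\kappa),(t',\kappa'))$ belongs to the relation $R$ if $t'\in T$ and one of the following holds:

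- $t=*$;
- $\kappa'=\kappa+1$ and $(t,t')\in H$;
- $\kappa'=\kappa-1$ and $(t,t')\in V$.

**Definition 5** (Dial). The *dial* is the cyclic string $(c_1^4\,\alpha\,c_2^4\,\tilde\alpha)^{|G|+3}$, where $\tilde\alpha$ is $\alpha$ reversed. Its *positions* are the gaps between consecutive letters. Each factor $c_j^4$ is a *$c_j$-block* and has three interior positions.

Choose one $c_2$-block $C_2$. There are $|G|+1$ $c_1$-blocks not next to it; name them $C_1$ and $C_g$ for $g\in G$. No two named blocks are consecutive. Call the interior positions of $C_1$, in order, $s_1,s_3,r_1$, and those of $C_2$, in order, $s_2,s_0,r_2$. Thus $s_\kappa$ lies in $C_{o(\kappa)}$. Choose an interior position $m_g$ of each $C_g$.

**Definition 6** (Wiring). A *wiring* consists of a set $U$ of *units*, a type for each unit, and a map $J:U\times\{1,2,\dots\}\to U$. The units are listed in a finite cycle or an infinite sequence, along which the types run repeatedly through one fixed enumeration of $G$. The unit after $u$ is $u^+$.

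A wiring defines a deterministic automaton $A(U,J)$. Each unit $u$ has the *modes* $\mathrm{sel}(u)$ and $\mathrm{dead}(u)$, and two modes $(u,k)$ and $(u,k)'$ for each *stage* $k\ge0$. There is a state for every pair of a mode and a position. At such a state, the next letter of the dial advances the position and keeps the mode.

For a unit $u$ of kind $\kappa$ and owner $j$ there is one further state, the *gate* $h_u$, at position $r_{\bar\jmath}$. Its dial letter $c_{\bar\jmath}$ advances the position and leads into the mode $\mathrm{dead}(u)$.

All other transitions are labelled $b$ and keep the position:

| From | At position | To |
|---|---|---|
| $\mathrm{sel}(u)$ | $r_j$ | $\mathrm{sel}(u^+)$ |
| $\mathrm{sel}(u)$ | $r_{\bar\jmath}$ | $h_u$ |
| $h_u$ | $r_{\bar\jmath}$ | $(u,0)$ |
| $(u,k)$ | $s_{\kappa_k}$ | $(u,k)'$ |
| $(u,k)'$ | $s_{\kappa_k}$ | $(u,k+1)$ |
| $(u,k)$ | $r_{o(\kappa_k)}$ | $\mathrm{dead}(J(u,k+1))$ |
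| $(u,0)$ | each $m_g$ with $(g,\mathrm{type}(u))\notin R$ | $(u,0)$ |
| $(u,1)$ | $m_{\mathrm{type}(u)}$ | $(u,1)$ |

The transitions in the fourth and fifth rows are *steps*, those in the sixth are *traps*, and the loops in the last two are *marks*. The initial state has position $r_1$ and the mode $\mathrm{sel}$ of the first unit.

Suppose that $U$ is finite and that $J(u,k+N)=J(u,k)$ for all $u$ and all $k\ge2$, where $N>0$ is even. We then identify stage $k+N$ with stage $k$ for $k\ge 2$, which makes the automaton finite. The task $A_{\mathcal T}$ is the case $U=G$, $J(u,k)=u$, $N=2$.

Every $A(U,J)$ is a redrawing of $A_{\mathcal T}$. Indeed, dead modes at the same position have the same future, and apart from the targets of traps the table depends only on types.

**Lemma 2.** Assume H1–H3. If $\mathcal T$ has a tiling, then $A_{\mathcal T}$ has a deterministic decomposable redrawing. If the tiling is periodic, this redrawing can be taken finite.

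*Proof:* Appendix B. ∎

**Lemma 3.** Assume H1–H3. If $A_{\mathcal T}$ has a finite decomposable redrawing, deterministic or not, then $\mathcal T$ has a periodic tiling.

*Proof:* Appendix C. ∎

**Theorem 1.** For $E_1=\{a,b,c_1\}$ and $E_2=\{a,b,c_2\}$, it is undecidable whether a task is repairable. It is also undecidable whether a task has a finite deterministic decomposable redrawing.

*Proof:* The task $A_{\mathcal T}$ is computable from $\mathcal T$. By Lemmas 2 and 3, each property holds for it exactly when $\mathcal T$ has a periodic tiling. ∎

**Remark 1.** The dial acts as a clock, and the meaning of $b$ depends on when it occurs. At each stage one agent cannot distinguish the first step from the trap, yet it must allow the second step. This forces the target of the trap into the class of a gate. Through that gate the agent follows another unit alongside the real one. The two agents do this alternately, and the marks make both allow an illegal $b$ unless successive units have compatible types. The tiling is thus stored in the way equivalent states are glued together.

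**Remark 2.** A repairable task is separable, meaning that $L=\bigcap_i p_i^{-1}(p_i(L))$. Separability is decidable, so Theorem 1 remains true for separable inputs. Such tasks can always be implemented by deterministic automata for the languages $p_i(L)$ [5]. What is undecidable is whether the projection method of [1] can produce an implementation.

## IV. Task redrawing for arbitrary architectures

**Definition 7** (Berge-acyclicity). The *maximal sets* of an architecture are the distinct sets $E_i$ that are maximal under inclusion. Its *incidence graph* joins each maximal set to each of its events. The architecture is *Berge-acyclic* if this bipartite graph is a forest, and *cyclic* otherwise.

The first two lemmas carry the construction of Section III to every cyclic architecture.

**Lemma 4.** In a cyclic architecture there is a set $\Sigma\subseteq E$ such that the maximal sets among the $E_i\cap\Sigma$ are one of the following:

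- (a) two triples with two events in common;
- (b) the edges of a cycle of length at least three through $\Sigma$;
- (c) all sets $\Sigma\setminus\{e\}$ with $e\in\Sigma$, where $|\Sigma|\ge4$.

*Proof:* Appendix D. ∎

**Lemma 5.** For every cyclic architecture, one can compute from $\mathcal T$ a task for which the conclusions of Lemmas 2 and 3 hold.

*Proof:* Appendix E. ∎

For the acyclic case, we bound the information needed to name the agent in C2. Let $B$ be a decomposable redrawing, finite or infinite, of a task with $m$ states. A *guide* for $B$ is a finite deterministic automaton $D$ with $L(D)=L$ such that the agent in C2 can be chosen as a function of $e$ and the state of $D$ after $w$.

**Lemma 6.** If $B$ has a guide with $M$ states, then the task has a decomposable redrawing with at most $m2^{nM}$ states.

*Proof:* Appendix F. ∎

**Lemma 7.** In a Berge-acyclic architecture, $B$ has a guide with at most $m^{1+n+|E|}$ states.

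*Proof:* Appendix G. ∎

**Theorem 2.** Fix an architecture, and allow redrawings to be nondeterministic. The following are equivalent.

1. The architecture is Berge-acyclic.
2. It is decidable whether a task is repairable.
3. For some computable $f$, every repairable task with $m$ states has a decomposable redrawing with at most $f(m)$ states.
4. Every task with an infinite decomposable redrawing also has a finite one.

When they hold, one can take $f(m)=m\,2^{\,n m^{1+n+|E|}}$. In a cyclic architecture, statements 2–4 also fail if only deterministic redrawings are admitted.

*Proof:* By Lemmas 6 and 7, statement 1 implies 3, with the stated bound, and 4. Statement 3 implies 2 by exhaustive search, since bisimilarity of finite automata is decidable. This implication also holds for deterministic redrawings.

Suppose the architecture is cyclic. By Lemma 5 and [12], statement 2 fails in both versions, and hence so does 3. Applying Lemma 5 to a domino system that has a tiling but no periodic one refutes both versions of 4. ∎

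**Corollary 1.** For two agents, repairability is decidable if and only if $|E_1\cap E_2|\le1$ or one event set contains the other.

## V. Example

A small task shows why neither extreme drawing is reliable. Take the architecture of Example 1, and let $L$ consist of the prefixes of
$$c_1a,\qquad ac_1,\qquad abc_2,\qquad abb.$$

The tree of $L$ has eight states. It violates C1, since after $a$ agent 2 may be at the leaf $c_1a$ and block $b$.

The minimal automaton has five states, with all four leaves merged into a state $\bot$. It violates C2. After $abb$, agent 1 can be in the class $\{ab,\bot\}$ and agent 2 in the class $\{a,\bot\}$. Both classes enable $b$, so the team can perform $abbb$.

Gluing only the leaves $c_1a$ and $ac_1$ gives an automaton with seven states. Its projections are deterministic and generate the prefixes of $\{c_1a,ac_1,abb\}$ and of $\{abc_2,abb\}$. Their composition generates $L$, so this drawing is decomposable.

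Cyclic architectures also arise in practice. In the three-robot scenario of [1], each robot has a private event, and all three share $D_1opened$ and $R_2in1$. The particular task given there is decomposable. By Theorem 2, however, no algorithm can tell which tasks for that team are repairable.

## VI. Conclusion

Decomposability by natural projections depends on how a task is drawn. Whether a deterministic task has a decomposable finite drawing, possibly nondeterministic, is decidable on Berge-acyclic architectures and undecidable on all others. The undecidability already appears for two agents and four events.

One variant is not settled here. The quotient in Lemma 6 can be nondeterministic, so Theorem 2 gives no decision procedure on Berge-acyclic architectures when the repair itself must be deterministic.

## VII. Appendix

### A. Proof for Lemma 1

The states of the composition reached by $w$ form the product $\prod_iX_i(w)$. For $w\in L$, every factor is nonempty. Since $A_S$ is deterministic, the composition is bisimilar to it exactly when, for each $w\in L$, each of these tuples enables precisely the events $e$ with $we\in L$. Condition C1 says that every tuple enables each legal event. Condition C2 says that no tuple enables an illegal one.

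If $F\subseteq F'$, each $F'$-class lies in an $F$-class, and paths of $P_{F'}(B)$ project to paths of $P_F(B)$. So if a class in $X_{F'}(w)$ enables $e\in F$, then so does a class in $X_F(w)$. This proves the last assertion. ∎

### B. Proof for Lemma 2

Let $\theta$ be a tiling. Put $Z=\mathbb Z^2$, or, in the periodic case, $Z=\mathbb Z_N^2$ for a period $N$ divisible by four. Take $U=(T\cup\{*\})\times Z$, and give $(t,z)$ the type $(t,z_1-z_2)$. All types occur equally often, so the units can be listed as required. With $d_k=(\lceil k/2\rceil,\lfloor k/2\rfloor)$, define
$$J((t,z),1)=(*,z+d_1),\qquad J((t,z),k)=(\theta(z+d_k),z+d_k)\quad(k\ge2).$$
Let $B=A(U,J)$. In the periodic case $J$ has period $2N$ for $k\ge2$, so $B$ is finite.

For a unit $u$ of kind $\kappa$, put $u_0=u$ and $u_l=J(u,l)$. The definitions give:

- **W1:** $u_l$ has kind $\kappa_l$.
- **W2:** $J(u_l,l')=u_{l+l'}$ for even $l'\ge2$.
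- **W3:** $(u_1,0)$ has every mark, and $(\mathrm{type}(u_{l-1}),\mathrm{type}(u_l))\in R$ for $l\ge2$.

We verify C1 and C2, first for the dial letters and then for $b$.

**Dial letters.** For an agent's event set $F$, cut the dial at all letters in $F$. Call the resulting intervals of positions *$F$-arcs*. Since $b$ keeps the position, each $F$-class lies over one arc. By induction on $w$, every class in $X_F(w)$ lies over the arc containing the current position.

If $F$ contains a dial letter, then a class enables the letter that ends its arc, as one sees by following the dial. It enables no other dial letter. This gives C1.

For C2, let $e$ be a dial letter other than the next one. Let $e'$ be the letter just before the first upcoming occurrence of $e$. Then $e'\ne e$, and by H1 some agent sees both. That agent's current arc ends before this occurrence of $e$, so all its possible classes refuse $e$.

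**Classes of agents that see $b$.** If $F=\{b\}$, each class contains a whole mode, and the class of $\mathrm{dead}(u)$ contains $h_u$. Every class then enables $b$, so C1 holds for this agent.

Now let $F$ contain $b$ and a dial letter. Its classes are the pairs of a mode and an arc, except for gates. If $u$ has owner $j$ and $c_{\bar\jmath}\notin F$, then $h_u$ joins the class of $\mathrm{dead}(u)$ over $C_{\bar\jmath}$. Otherwise $h_u$ is a class by itself.

An $F$-arc meets the interior of at most one block. If $c_j\notin F$, each $c_j$-block lies within one arc. If $c_j\in F$, each interior position of a $c_j$-block is an arc by itself. Hence, when $b$ occurs, the agent can follow only $b$-transitions in the current block. If it sees that block's letter, it can follow only those at the current position.

Named blocks are not consecutive, so arcs meeting the interiors of different named blocks are disjoint. This gives:

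> (†) If agents 1 and 2 both have possible classes enabling $b$, then the enabling transitions lie in the same named block.

We distinguish three cases according to the actual state of $B$ after $w$.

**Case 1: a mode $\mathrm{sel}(u)$ or a gate.** The two $b$-transitions of $\mathrm{sel}(u)$ lie in different blocks. By induction, only the class of the actual state is possible, which gives C1. If agents 1 and 2 both enable $b$, then by (†) they do so in one block $C_j$. The class of agent $j$ is then the actual state alone, so $b$ is legal. This gives C2.

The class of a gate has only one $b$-transition. So only the actual class is possible on entering $(u,0)$ as well.

**Case 2: a mode $(u,k)$ or $(u,k)'$.** Let $u$ have kind $\kappa$. Suppose first that $c_j\in F$, so that $c_{\bar\jmath}\notin F$ by H2 and H3. Put
$$\Lambda_j(k)=\{0\}\cup\{l:1\le l\le k,\ o(\kappa_l)=j\}.$$
We claim the following invariant.

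- In actual mode $(u,k)$, every possible mode is $(u_l,k-l)$ with $l\in\Lambda_j(k)$.
- In actual mode $(u,k)'$, every possible mode is $(u_l,k-l)'$ with $l\in\Lambda_j(k)$, or is $\mathrm{dead}(u_{k+1})$. The latter occurs only if $o(\kappa_k)=\bar\jmath$.

Dial letters and marks do not change these modes, so only steps need checking.

If $o(\kappa_k)=j$, then by W1 the listed modes have their steps and traps at the same positions as the actual mode. The agent distinguishes these positions. It therefore enables both steps and can only follow them.

If $o(\kappa_k)=\bar\jmath$, the steps and traps of the listed modes lie in $C_{\bar\jmath}$, which lies within one arc. On the first step the agent moves to $(u_l,k-l)'$ or follows a trap to $\mathrm{dead}(J(u_l,k-l+1))$. Here $l=0$ or $k-l+1$ is even, so by W2 this mode is $\mathrm{dead}(u_{k+1})$. The unit $u_{k+1}$ has owner $j$, so its gate belongs to the class of that mode over $C_{\bar\jmath}$. Thus every possible class enables the second step, which leads to $(u_l,k+1-l)$ or $(u_{k+1},0)$.

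This proves the invariant, and also C1 for steps and traps. Marks are legal only for $k\le1$. The only possible mode besides the actual one is then $(u_1,0)$, which has every mark by W3. So C1 holds for marks too.

Suppose next that $F$ contains neither $c_1$ nor $c_2$. In actual mode $(u,k)$, every possible mode has the form $(v,k')$ with $\mathrm{kind}(v)+k'\equiv\kappa+k\pmod 2$. Indeed, such a mode has its step and trap in $C_{o(\kappa_k)}$. The first step leads to $(v,k')'$, or to $\mathrm{dead}(v')$ with $\mathrm{kind}(v')\equiv\kappa+k+1\pmod2$. The gate of $v'$ lies in that same block. So the second step is enabled and leads to $(v,k'+1)$ or $(v',0)$. This gives C1 for steps and traps. For $k\le1$ the possible modes are again the actual one and perhaps $(u_1,0)$, which gives C1 for marks.

For C2, suppose that agents 1 and 2 both have possible classes enabling $b$, and apply (†). If the common block is $C_j$ with $j\in\{1,2\}$, then $j=o(\kappa_k)$. Agent $j$ enables $b$ there exactly at the legal positions.

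If the common block is $C_g$, then the current position is $m_g$, because agent 1 sees $c_1$. Suppose that $b$ is illegal. Both agents are then in modes $(u_l,k-l)$ with $l\ge1$ and $k-l\le1$, and their values of $l$ have different parities. So $k\ge2$, and the two modes are $(u_{k-1},1)$ and $(u_k,0)$. The first gives $g=\mathrm{type}(u_{k-1})$. The second gives $(g,\mathrm{type}(u_k))\notin R$. This contradicts W3.

**Case 3: a dead mode.** Here $b$ is never legal again, so only C2 is at issue.

If the mode was entered by a trap at $r_j$, then by Case 2 agent $j$ could only follow traps at $r_j$. By W1, these lead to modes $\mathrm{dead}(v)$ with $v$ owned by $\bar\jmath$. If the mode was entered from a gate $h_v$ by $c_j$, then $v$ is owned by $\bar\jmath$, and by Case 1 agent $j$ is in $\mathrm{dead}(v)$.

In both cases agent $j$ sees the dial letter leaving $h_v$. Its classes in $\mathrm{dead}(v)$ therefore contain no gate, and it refuses $b$ from then on. ∎

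### C. Proof for Lemma 3

Let $B$ be a finite decomposable redrawing of $A_{\mathcal T}$. Call a state of $B$ a *copy* of a state of $A_{\mathcal T}$ if they have the same future. Every state of $B$ is a copy of some state, and successors of copies are copies of the corresponding successors. Call a state *dead* if $b$ does not occur in its future. We use two facts, for $j\in\{1,2\}$.

**Fact 1.** A copy of a state at an interior position of a $c_j$-block is alone in its $E_j$-class.

Its $b$-free continuation begins with a run of one, two or three letters $c_j$, and complete runs have length four. So every transition entering or leaving it is labelled $c_j$ or $b$.

**Fact 2.** An $E_j$-class that contains a dead state and enables $b$ contains a copy of a gate $h_g$ with owner $j$.

The class contains both dead and non-dead states. Hence some transition in it, labelled outside $E_j$, joins a non-dead state and a dead one. It points to the dead one, since successors of dead states are dead. The only dial transitions of $A_{\mathcal T}$ from non-dead to dead states are those leaving gates. As the label is outside $E_j$, it is $c_{\bar\jmath}$, so the owner is $j$.

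A *start* is a pair $\sigma=(q,g)$ in which $q$ is a copy of the state with mode $(g,0)$ and position $r_{\bar\jmath}$, where $j$ owns $g$. Its type is $g$. Starts of every type exist.

Let $\beta_j$ be the shortest dial string from $r_{\bar\jmath}$ to $r_j$. For $o(\kappa)=j$, obtain $\gamma_\kappa$ from $\beta_j$ by inserting $bb$ at position $s_\kappa$. Since agent $\bar\jmath$ does not see $c_j$,
$$p_{\bar\jmath}(\gamma_\kappa)=p_{\bar\jmath}(\beta_j)\,bb=p_{\bar\jmath}(\gamma_{\kappa+2}).\tag{1}$$
From a start of kind $\kappa$, the string $w_k=\gamma_{\kappa_0}\cdots\gamma_{\kappa_{k-1}}$ leads to stage $k$.

Let $\sigma=(q,g)$ have kind $\kappa$, let $k\ge1$, and put $j=o(\kappa_k)$. A start $(q',g')$ is a *$k$-successor* of $\sigma$ if $g'$ has kind $\kappa_k$ and $P_j(B)$ has a path from $[q]_j$ to $[q']_j$ labelled $p_j(w_k)$. Below, $w$ denotes a string leading $B$ to $q$.

**Step 1: successors exist.** For each state of $B$ and each event it enables, fix one outgoing transition. Follow these transitions from $q$ along $w_{k-1}\beta_{\bar\jmath}\,b$. The last event is a trap, so the resulting state $\hat q$ is dead.

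Let $w'$ be $ww_k$ cut off just before its last $b$. By (1), $[\hat q]_j\in X_j(w')$. Since $w'b\in L$, condition C1 shows that this class enables $b$. By Fact 2, it contains a copy of a gate $h_{g'}$ with owner $j$. A $b$-successor $q'$ of this copy gives a start $(q',g')$ and the required path.

It remains to check the kind. After $ww_k$, turn the dial to $s_{\kappa_k}$, where $b$ is legal. Agent $j$ may then be in the class of a copy of $((g',0),s_{\kappa_k})$. By Fact 1 and C1, that copy enables $b$. Hence $g'$ has kind $\kappa_k$.

We choose $(q',g')$ as a function of $\hat q$ and $j$, and denote it by $\Phi(\sigma,k)$.

**Step 2: consecutive successors are compatible.** Let $(q',g')$ be a $k$-successor and $(q'',g'')$ a $(k+1)$-successor of $\sigma$, with $k\ge1$. After $ww_{k+1}$, turn the dial to $m_{g'}$. The event $b$ is illegal there, because stage $k+1\ge2$ has no marks.

Agent $j$ can reach $[q']_j$ after $ww_k$ and then follow $\gamma_{\kappa_k}$. So it may now be in the class of a copy of $((g',1),m_{g'})$, which enables $b$. Agent $\bar\jmath$ may be in the class of a copy of $((g'',0),m_{g'})$. By H3 and Lemma 1, one of agents 1 and 2 refuses $b$ in all its possible classes. Hence $(g'',0)$ has no mark at $m_{g'}$, which means that $(g',g'')\in R$.

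**Step 3: the tiling.** Take a start $\sigma_0$ of kind 0 and put $\sigma_{x+1}=\Phi(\sigma_x,1)$. Then $\sigma_x$ has kind $x \bmod 4$. Let $g(x,0)$ be the type of $\sigma_x$, and for $l\ge1$ let $g(x,l)$ be the type of $\Phi(\sigma_x,2l)$.

By (1), agent $o(x+1)$ does not distinguish $\gamma_x(\gamma_{x+1}\gamma_{x+2})^l$ from $\gamma_x(\gamma_{x+1}\gamma_x)^l$. So every $2l$-successor of $\sigma_{x+1}$ is a $(2l+1)$-successor of $\sigma_x$. Step 2, with $k=2l$ and $k=2l+1$, gives
$$(g(x,l),\,g(x+1,l))\in R\quad(l\ge1),\tag{2}$$
$$(g(x+1,l),\,g(x,l+1))\in R\quad(l\ge0).\tag{3}$$
By (3), $g(x,l)$ is not blank for $l\ge1$. Its kind is $x\bmod4$. For $l\ge1$, therefore, the tiles in (2) are related by $H$ and those in (3) by $V$.

There are finitely many starts, so the sequence $\sigma_x$ is eventually periodic. For each start $\sigma$ of kind $\kappa$, the state reached along the fixed transitions by $(\gamma_\kappa\gamma_{\kappa+1})^l$ is eventually periodic in $l$, and it determines $\Phi(\sigma,2l+2)$. Hence, for some $N\ge1$, the array $g(x,l)$ has period $N$ in both arguments on the region $x,l\ge N$.

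Extend this part of the array periodically to $\mathbb Z^2$, and let $\theta(x+l,l)$ be the tile of $g(x,l)$. By (2) and (3), $\theta$ is a periodic tiling. ∎

### D. Proof for Lemma 4

Join two events in a graph $\Gamma$ if some agent sees both. Suppose that some clique of $\Gamma$ lies in no $E_i$. A minimal such clique has at least three events. It gives (b) if it has three, and (c) otherwise.

We may thus assume that the maximal sets are the maximal cliques of $\Gamma$. An induced $K_4$ minus an edge gives (a), and an induced cycle of length at least four gives (b). Suppose that neither exists. Then $\Gamma$ is a block graph [14]; we include the short argument that we need.

Two cliques with two common vertices have a clique as their union, since otherwise they contain an induced $K_4$ minus an edge. By induction, splitting along chords, the vertices of every cycle of $\Gamma$ form a clique.

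Now let $e_1,F_1,\dots,e_k,F_k$, with $k\ge2$, be a cycle of the incidence graph. The clique $\{e_1,\dots,e_k\}$ shares two events with each of $F_1$ and $F_2$. By maximality it lies in both. Then $F_1\cup F_2$ is a clique, so $F_1=F_2$, a contradiction. ∎

### E. Proof for Lemma 5

Take $\Sigma$ from Lemma 4. For a task that uses only events of $\Sigma$, only the sets $E_i\cap\Sigma$ matter. So we may assume that $E=\Sigma$.

In case (a), write the triples as $\{a,b,c_1\}$ and $\{a,b,c_2\}$, and put $\alpha=a$. In case (b), write the cycle as $b\,c_1\alpha\,c_2$. After renumbering the agents, H1–H3 hold in both cases, so $A_{\mathcal T}$ is the required task.

In case (c), write $\Sigma=\{b,c_1,c_2\}\cup Y$ as a disjoint union. Keep the agents that see all of $Y$, and restrict them to $\{b,c_1,c_2\}$. They form a smaller architecture of type (b). Build $A_{\mathcal T}$ for it.

For an automaton $B$ over $\{b,c_1,c_2\}$, let $B^+$ have one new state with a loop for every event of $\Sigma$. Let every event of $Y$ lead from every state to this new state. This operation preserves finiteness, determinism and bisimilarity. We use the task $A_{\mathcal T}^+$.

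Let $C$ be a redrawing of $A_{\mathcal T}^+$. A state reached by a string containing an event of $Y$ has future $\Sigma^*$; call it *universal*. A state reached without such an event is not universal, since it refuses $c_1$ or $c_2$. The non-universal states therefore form a redrawing $C^-$ of $A_{\mathcal T}$, and only $Y$-transitions join the two parts.

For an agent that misses an event of $Y$, every class contains a universal state. Such an agent satisfies C1 and never serves in C2. For any other agent, the classes possible after a $Y$-free string are those of $C^-$, and they enable all of $Y$. After any other string its possible classes contain only universal states, and every event is legal.

By Lemma 1, $C$ is decomposable exactly when $C^-$ is decomposable for the smaller architecture. Since $(B^+)^-=B$ for every redrawing $B$ of $A_{\mathcal T}$, both conclusions transfer. ∎

### F. Proof for Lemma 6

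The argument is a filtration, as in modal logic. Let $d(w)$ be the state of the guide after $w$. For a state $q$ of $B$, put
$$S_i(q)=\{d(w): w\in L,\ [q]_i\in X_i(w)\}.$$
Merge the states of $B$ that have the same future and the same sets $S_1,\dots,S_n$, keeping all transitions. The quotient $B'$ has at most $m2^{nM}$ states. Equality of the original futures is a bisimulation between $B'$ and $A_S$.

The map $S_i$ takes the same value at both ends of a transition labelled outside $E_i$. It is therefore constant on each $E_i$-class $x$ of $B'$, and we write its value as $S_i(x)$.

We claim that $d(w)\in S_i(x)$ whenever $x$ is possible in $B'$ after $w\in L$. This is clear for the empty string. Assume it for $w$, and let $we\in L$. For each state $q$ of $B$ that maps into $x$, there is then a string $w'\in L$ with
$$d(w')=d(w)\quad\text{and}\quad[q]_i\in X_i(w').\tag{4}$$
Thus $w'e\in L$ and $d(w'e)=d(we)$. If $e\notin E_i$, then $[q]_i\in X_i(w'e)$, so $d(we)\in S_i(x)$. If $e\in E_i$, each transition $x\xrightarrow{e}x'$ comes from a transition $q\xrightarrow{e}q'$ of $B$. Choosing $w'$ for that $q$ gives $[q']_i\in X_i(w'e)$, so $d(we)\in S_i(x')$. This proves the claim.

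By (4), a class of $B'$ possible after $w$ is the image of a nonempty union of classes of $B$, each possible after some $w'$ with $d(w')=d(w)$. It enables exactly the events that one of them enables. The legal events and the agents chosen in C2 are the same for all these strings. Hence C1 and C2 pass from $B$ to $B'$. ∎

### G. Proof for Lemma 7

Let $F$ range over the maximal sets, and put $K_F=L(P_F(B))$. By decomposability and the projection of paths noted in Appendix A,
$$L=\{w:\ p_F(w)\in K_F\text{ for all }F\}.\tag{5}$$

Write $|w|_e$ for the number of occurrences of $e$ in $w$, and put $\mu_e=\sup_{w\in L}|w|_e$. Choose a path $\pi_e$ from $q_0$ in $A_S$ with $\mu_e$ occurrences of $e$. If $\mu_e$ is finite, take a simple path. Otherwise take a shortest path to a simple cycle containing $e$, and follow that cycle forever. In both cases the current state determines the rest of $\pi_e$.

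Write the label of $\pi_e$ as $v_{e,1}\,e\,v_{e,2}\,e\cdots$, with no $e$ in any $v_{e,k}$. Let $t_{e,k}$ be the state just after the $k$-th $e$, with $t_{e,0}=q_0$. This state determines whether $k=\mu_e$. If $k<\mu_e$, it also determines $v_{e,k+1}$ and $t_{e,k+1}$.

For $e\in F$, delete the vertex $F$ from the incidence forest, and let $Z_{F,e}$ be the set of events in the component of $e$. For fixed $F$ these sets are disjoint, and $Z_{F,e}\cap F=\{e\}$. Every other maximal set lies inside one of them or is disjoint from all of them.

Let $u\in F^*$ satisfy $|u|_e\le\mu_e$ for all $e$. Form $\varphi_F(u)$ by inserting $p_{Z_{F,e}}(v_{e,k})$ just before the $k$-th occurrence of $e$, for all $e$ and $k$. The projection of $\varphi_F(u)$ on $F$ is $u$. Its projection on any other maximal set is empty or equals that of a prefix of the label of some $\pi_e$. So (5) gives
$$u\in K_F\iff\varphi_F(u)\in L.\tag{6}$$

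Define $D$ by letting its state after $w\in L$ be
$$\Big(\delta(q_0,w),\ \big(t_{e,|w|_e}\big)_{e\in E},\ \big(\delta(q_0,\varphi_F(p_F(w)))\big)_F\Big).$$
The last components exist by (6). The tuple for $we\in L$ is determined by $e$ and the tuple for $w$. Hence $D$ is deterministic, generates $L$, and has at most $m^{1+|E|+n}$ states.

Let $w\in L$ and $we\notin L$. We must name a maximal set $F\ni e$ with $p_F(w)e\notin K_F$, using only $e$ and the state of $D$. That state tells us which of the following two cases holds.

**Case 1: $|w|_e<\mu_e$.** A suitable $F$ exists by (5). By (6), the suitable sets are those with $\varphi_F(p_F(w)e)\notin L$, and the state of $D$ determines which these are.

**Case 2: $|w|_e=\mu_e$.** We show that one set $F$ works for all such $w$. Suppose not. Then each $F\ni e$ has a string $w_F\in L$ with $|w_F|_e=\mu_e$ and $p_F(w_F)e\in K_F$.

Delete the vertex $e$ from the forest, and let $W_F$ be the set of events in the component of $F$. These sets are disjoint, and all the $w_F$ contain equally many occurrences of $e$. By interleaving between those occurrences, we obtain a string $w^*$ over $\{e\}\cup\bigcup_FW_F$ whose projection on each $W_F\cup\{e\}$ equals that of $w_F$.

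For $F\ni e$, the projection of $w^*e$ on $F$ is $p_F(w_F)e\in K_F$. Its projection on any other maximal set is empty or equals that of some $w_F$. So $w^*e\in L$ by (5). This string has $\mu_e+1$ occurrences of $e$, a contradiction.

Hence $D$ is a guide for $B$. ∎

## References

[1] M. Karimadini and H. Lin, "Guaranteed global performance through local coordinations," *Automatica*, vol. 47, 2011. Technical report version: arXiv:0911.0231.

[2] M. Karimadini and H. Lin, "Cooperative tasking for deterministic specification automata," arXiv:1101.2002.

[3] M. Karimadini and H. Lin, "Communicate only when necessary: Cooperative tasking for multi-agent systems," arXiv:1106.3134.

[4] R. Morin, "Decompositions of asynchronous systems," in *Proc. CONCUR*, 1998.

[5] I. Castellani, M. Mukund, and P. S. Thiagarajan, "Synthesizing distributed transition systems from global specifications," in *Proc. FSTTCS*, 1999.

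[6] Y. Willner and M. Heymann, "Supervisory control of concurrent discrete-event systems," *International Journal of Control*, vol. 54, 1991.

[7] O. al Duhaiby and J. F. Groote, "Distribution of behaviour into parallel communicating subsystems," arXiv:1905.12963.

[8] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Information Processing Letters*, vol. 90, 2004.

[9] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126.

[10] E. Li and F. Stutz, "Global protocols under rendezvous synchrony: From realizability to type checking," arXiv:2602.09197.

[11] B. Finkbeiner and S. Schewe, "Uniform distributed synthesis," in *Proc. LICS*, 2005.

[12] Yu. Sh. Gurevich and I. O. Koryakov, "Remarks on Berger's paper on the domino problem," *Siberian Mathematical Journal*, vol. 13, 1972.

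[13] R. Berger, "The undecidability of the domino problem," *Memoirs of the American Mathematical Society*, no. 66, 1966.

[14] H.-J. Bandelt and H. M. Mulder, "Distance-hereditary graphs," *Journal of Combinatorial Theory, Series B*, vol. 41, 1986.
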